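# A short proof of the finite element error estimate for a state constrained elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear–quadratic Neumann control problem with a pointwise upper bound on the state, posed on a smooth convex domain with targets in $H^1$ and a bound in $W^{2,\infty}$. It is discretized by linear finite elements on quasi-uniform meshes, with the constraint imposed at the nodes. Deckelnick and Hinze proved that the controls converge in $L^2$, and the states in $H^1$, with order $2-\frac d2-\epsilon$ for $d=2,3$. We give a short proof that uses no Lagrange multipliers, no $L^p$ regularity theory and no quoted maximum norm error estimate. For $d=3$ it gives the order $\frac12$ without the loss of $\epsilon$.

**Mathematics Subject Classification (2020):** 49M25, 65N15, 65N30

**Keywords:** Elliptic optimal control, pointwise state constraints, finite elements, weighted energy estimates

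## 1 Introduction

This note gives an elementary proof of the main error estimate of Deckelnick and Hinze [6, Theorem 3.6 of the preprint]. Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex domain with smooth boundary and outer unit normal $\nu$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and put $a(w,\phi):=(\nabla w,\nabla\phi)+(w,\phi)$. For $v\in L^2(\Omega)$ let $\mathcal Gv\in H^1(\Omega)$ be defined by
$$a(\mathcal Gv,\phi)=(v,\phi)\qquad\forall\phi\in H^1(\Omega).$$

We use the classical regularity theorem [10, Chapter 2]. Let $k\in\{0,1\}$, $f\in H^k(\Omega)$ and $\varphi\in H^{k+1}(\Omega)$. Then the solution of $-\Delta w+w=f$ in $\Omega$, $\partial_\nu w=\varphi$ on $\partial\Omega$, satisfies
$$\|w\|_{H^{k+2}}\le C\big(\|f\|_{H^k}+\|\varphi\|_{H^{k+1}}\big).\tag{1.1}$$

Given $\alpha>0$, $y_0,u_0\in H^1(\Omega)$ and $b\in W^{2,\infty}(\Omega)$, the control problem is
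$$\min_{v\in L^2(\Omega)}J(v):=\frac12\|\mathcal Gv-y_0\|^2+\frac\alpha2\|v-u_0\|^2\quad\text{subject to }\mathcal Gv\le b\text{ in }\bar\Omega.\tag{1.2}$$
The admissible set is closed and convex. It contains the constant $\min b$, because $\mathcal Gc=c$ for constants $c$. Hence (1.2) has a unique solution $u$, and we set $y:=\mathcal Gu$. Since $J$ is quadratic and $J'(u)(v-u)\ge0$ for admissible $v$,
$$\frac\alpha2\|v-u\|^2\le J(v)-J(u)\qquad\text{for all admissible }v.\tag{1.3}$$

The analysis in [6] starts from the optimality system of Casas [4], whose multiplier is a measure. It bounds the discrete controls in $W^{1,s}$, $s<\frac d{d-1}$, through an auxiliary problem with measure data, and then applies $W^{3,s}$ regularity and the maximum norm estimate of Schatz [14]. Meyer [11] obtains the same order by constructing admissible comparison controls from a Slater point. His argument is the closest to ours, but it also relies on the optimality system, for the regularity of the control, and on known maximum norm estimates.

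Other approaches use an implicit multifunction theorem for the optimality system [15], or a fourth order variational inequality and the regularity of its multiplier [1, 3]. The orders $h|\log h|$ for $d=2$ and $h^{1/2}$ for $d=3$ are obtained in [7] when the controls also satisfy pointwise bounds. Under assumptions different from ours, which make the multiplier more regular, [5] reaches $h|\log h|$ in both dimensions.

Our proof needs no regularity of $u$ beyond $L^2$, and no uniform bound for the discrete controls $u_h$ beyond $L^2$. One admissible variation shows that $\|u_h\|_{H^1}$ grows at most like $h^{1-d/2}$, up to an arbitrarily small power of $h$ if $d=2$. It then suffices to have a pointwise error bound for right-hand sides in $H^1$, and this follows from a single weighted energy estimate. The pointwise error belonging to $u$ differs from the one belonging to $u_h$ by a term that Young's inequality absorbs.

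The individual devices have precedents. Comparison of the two problems in both directions goes back to Falk [8] and is used in [11]. Shifting the control by a constant appears in the convergence proof of [6], an $h$-dependent $H^1$ bound for the discrete adjoint state in [7], and a similar absorption in [3]. The weighted estimate follows the method of Natterer [12], Nitsche [13] and, most closely, Frehse and Rannacher [9]. Our contribution is to combine them so that the multipliers and the $L^p$ theory drop out.

In §2 we introduce the discrete problem and list the standard facts that we use. In §3 we prove, on quasi-uniform meshes,
$$\|u-u_h\|+\|y-y_h\|_{H^1}+\|y-y_h\|_{L^\infty}=\begin{cases}O(h^{1-\epsilon}),&d=2,\ \epsilon>0\text{ arbitrary},\\ O(h^{1/2}),&d=3,\end{cases}$$
where $y_h$ is the discrete state. The Appendix contains an inequality of Hardy type.

## 2 Finite element discretization

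We use the discretization of [6]. Let $\mathcal T_h$ be a quasi-uniform triangulation of $\bar\Omega$ with nodes $x_1,\dots,x_m$ and largest element diameter $h\le1$. As usual, the boundary nodes lie on $\partial\Omega$ and the boundary elements are curved so as to fill $\bar\Omega$. Thus each element contains the straight simplex spanned by its vertices, and every point of $\bar\Omega$ lies within distance $Ch^2$ of the union $\Omega_h$ of these simplices.

Let $X_h$ be the space of continuous functions that are affine on each element. Let $I_h$ be the nodal interpolation and $P_h$ the $L^2$-projection onto $X_h$. Define $\mathcal G_hv\in X_h$ by $a(\mathcal G_hv,\chi)=(v,\chi)$ for all $\chi\in X_h$, and put $\mathcal E_h:=\mathcal G-\mathcal G_h$. The operator $\mathcal E_h$ is self-adjoint in $L^2(\Omega)$. Moreover, $\mathcal G_hP_h=\mathcal G_h$, and $\mathcal G_hc=c$ for constants $c$.

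We need the following textbook estimates, see e.g. [2]. For $T\in\mathcal T_h$ and $w\in H^2(T)$, the interpolation estimate and the scaled Sobolev inequality read
$$\|w-I_hw\|_{H^1(T)}\le Ch\|D^2w\|_{L^2(T)},\tag{2.1}$$
$$\|w\|_{L^\infty(T)}\le Ch^{-\frac d2}\big(\|w\|_{L^2(T)}+h^2\|D^2w\|_{L^2(T)}\big).\tag{2.2}$$
For $v\in L^2(\Omega)$ and $w\in H^1(\Omega)$,
$$\|\mathcal E_hv\|+h\|\mathcal E_hv\|_{H^1}\le Ch^2\|v\|,\tag{2.3}$$
$$\|w-P_hw\|+h\|P_hw\|_{H^1}\le Ch\|w\|_{H^1}.\tag{2.4}$$
Second derivatives of functions in $X_h$ vanish on each element, so (2.2), (2.3) and (1.1) give
$$\|\mathcal E_hv\|_{L^\infty}\le Ch^{2-\frac d2}\|v\|.\tag{2.5}$$

The discrete problem is
$$\begin{aligned}&\min_{v\in L^2(\Omega)}J_h(v):=\frac12\|\mathcal G_hv-P_hy_0\|^2+\frac\alpha2\|v-P_hu_0\|^2\\&\text{subject to }(\mathcal G_hv)(x_j)\le b(x_j),\quad j=1,\dots,m.\end{aligned}\tag{2.6}$$
Like (1.2), it has a unique solution $u_h$, and we set $y_h:=\mathcal G_hu_h$. Replacing $v$ by $P_hv$ leaves the state unchanged and does not increase $J_h$, so $u_h\in X_h$. Comparison with the constant control $\min b$ shows that
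$$\|u_h\|+\|y_h\|\le C.\tag{2.7}$$

## 3 Error analysis

To treat both dimensions together, we fix
$$\eta\in(0,\tfrac12)\ \text{ if }d=2,\qquad\eta=0\ \text{ if }d=3.$$
Constants may depend on $\eta$, on the data and on the quasi-uniformity of the meshes, but not on $h$.

For $\xi\in\bar\Omega$ let $\sigma(x):=(|x-\xi|^2+h^2)^{1/2}$. Lemma 4.1 states that, uniformly in $\xi$,
$$\|\sigma^{-1}w\|\le Ch^{-\eta}\|w\|_{H^1}\qquad\forall w\in H^1(\Omega).\tag{3.1}$$
If $\xi\in T$, then $\sigma\le2h$ on $T$. Hence
$$\|w\|_{L^2(T)}\le Ch^{1-\eta}\|w\|_{H^1}\qquad\forall w\in H^1(\Omega),\ T\in\mathcal T_h.\tag{3.2}$$

The first lemma improves (2.5) for right-hand sides in $H^1$.

**Lemma 3.1.** *For all $v\in H^1(\Omega)$,*
$$\|\mathcal E_hv\|_{L^\infty}\le Ch^{3-\frac d2-2\eta}\|v\|_{H^1}.$$

*Proof.* Fix $T\in\mathcal T_h$ and $\xi\in T$. Let $f\in L^2(\Omega)$ vanish outside $T$ and satisfy $\|f\|=1$. Put $g:=\mathcal Gf$ and $e:=\mathcal E_hf$.

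By (3.2), $\|g\|_{H^1}^2=(f,g)\le Ch^{1-\eta}\|g\|_{H^1}$, so $\|g\|_{H^1}\le Ch^{1-\eta}$. Let $\psi_i$ be the $i$-th component of $x-\xi$. Then
$$(-\Delta+1)(\psi_ig)=\psi_if-2\partial_ig\ \text{ in }\Omega,\qquad\partial_\nu(\psi_ig)=\nu_ig\ \text{ on }\partial\Omega,$$
and $\|\psi_if\|\le h$. Extending $\nu$ smoothly to $\bar\Omega$, we obtain $\|\psi_ig\|_{H^2}\le C(h+\|g\|_{H^1})$ from (1.1). Since also $\|D^2g\|\le C$,
$$\|\sigma D^2g\|\le h\|D^2g\|+\sum_{i=1}^d\big(\|D^2(\psi_ig)\|+2\|\nabla g\|\big)\le Ch^{1-\eta}.\tag{3.3}$$

Let $N^2:=\|\sigma\nabla e\|^2+\|\sigma e\|^2$. The weight $\sigma$ is $1$-Lipschitz and at least $h$, so it varies by at most a factor $2$ on each element. Galerkin orthogonality, the Cauchy–Schwarz inequality and (2.1) therefore give
$$|a(e,\phi)|=|a(e,\phi-I_h\phi)|\le ChN\,\|\sigma^{-1}D_h^2\phi\|\tag{3.4}$$
for every continuous $\phi$ that is $H^2$ on each element. Here $D_h^2$ denotes the elementwise Hessian. We apply (3.4) twice.

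First take $\phi=\sigma^2e$. Since $D_h^2e=D^2g$ and $\sigma\geq h$, the product rule gives
$$\sigma^{-1}|D_h^2\phi|\le\sigma|D^2g|+C|\nabla e|+Ch^{-1}|e|.$$
With (3.3) and (2.3) it follows that
$$N^2=a(e,\sigma^2e)-2\int_\Omega e\,(x-\xi)\cdot\nabla e\le CN\big(h\|\sigma D^2g\|+h\|\nabla e\|+\|e\|\big)\le Ch^{2-\eta}N.$$
Thus $N\le Ch^{2-\eta}$.

Next take $\phi=z:=\mathcal Gv$. By (1.1), $\|z\|_{H^3}\le C\|v\|_{H^1}$. Applying (3.1) to the entries of $D^2z$, we get
$$(\mathcal E_hv,f)=(v,e)=a(z,e)\le ChN\|\sigma^{-1}D^2z\|\le Ch^{3-2\eta}\|v\|_{H^1}.$$
As $f$ was arbitrary, $\|\mathcal E_hv\|_{L^2(T)}\le Ch^{3-2\eta}\|v\|_{H^1}$. By (3.2) we also have
$$h^2\|D^2\mathcal E_hv\|_{L^2(T)}=h^2\|D^2z\|_{L^2(T)}\le Ch^{3-\eta}\|v\|_{H^1}.$$
The claim now follows from (2.2). ∎

The next lemma is the only regularity statement about an optimal control that we need.

**Lemma 3.2.** *The solution of (2.6) satisfies $\|u_h\|_{H^1}\le Ch^{1-\frac d2-\eta}$.*

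*Proof.* Let $M:=\|u_h\|_{L^\infty}$. By (2.2) and (3.2),
$$M\le Ch^{1-\frac d2-\eta}\|u_h\|_{H^1}.$$
Define $w_h\in X_h$ by $(w_h,\chi)=a(u_h,\chi)$ for all $\chi\in X_h$. Then $\mathcal G_h(w_h+M)=u_h+M\ge0$, so $u_h-t(w_h+M)$ is admissible for (2.6) for every $t\ge0$. Hence $J_h'(u_h)(w_h+M)\le0$, that is,
$$(y_h-P_hy_0,\,u_h+M)+\alpha\,(u_h-P_hu_0,\,w_h+M)\le0.$$
Together with (2.7), this gives
$$a(u_h,u_h-P_hu_0)=(w_h,u_h-P_hu_0)\le CM.$$
Using (2.4), we conclude that
$$\|u_h\|_{H^1}^2\le\|P_hu_0\|_{H^1}\|u_h\|_{H^1}+CM\le Ch^{1-\frac d2-\eta}\|u_h\|_{H^1}.\qquad∎$$

We also have to compare the two cost functionals.

**Lemma 3.3.** *Let $\|v\|\le R$. Then, with $C$ depending on $R$,*
$$J_h(P_hv)\le J(v)+Ch^2,\qquad\text{and}\qquad J(v)\le J_h(v)+Ch^2\ \text{ if }v\in X_h.$$

*Proof.* By Pythagoras' theorem,
$$\frac12\|\mathcal G_hv-y_0\|^2+\frac\alpha2\|v-u_0\|^2=J_h(P_hv)+\frac12\|y_0-P_hy_0\|^2+\frac\alpha2\|(I-P_h)(v-u_0)\|^2.$$
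By (2.3), the left-hand side differs from $J(v)$ by at most $Ch^2$. The last two terms on the right are nonnegative, and by (2.4) they are at most $Ch^2$ if $v\in X_h$. ∎

We can now prove the error estimate.

**Theorem 3.4.** *Under the assumptions of §1 and §2, let $u$ and $u_h$ solve (1.2) and (2.6), with states $y$ and $y_h$. Then*
$$\|u-u_h\|+\|y-y_h\|_{H^1}+\|y-y_h\|_{L^\infty}\le\begin{cases}C_\epsilon h^{1-\epsilon}\ \text{ for every }\epsilon>0,&d=2,\\ Ch^{1/2},&d=3.\end{cases}$$
*In particular, the left-hand side is at most $C_\epsilon h^{2-\frac d2-\epsilon}$ in both dimensions.*

*Proof.* Lemmas 3.1 and 3.2, together with (2.5) applied to $u-u_h$, give
$$\|\mathcal E_hu_h\|_{L^\infty}\le Ch^{4-d-3\eta},\qquad\|\mathcal E_hu\|_{L^\infty}\le Ch^{4-d-3\eta}+Ch^{2-\frac d2}\|u-u_h\|.\tag{3.5}$$
Consider the constant
$$\delta:=K\big(h^{4-d-3\eta}+h^{2-\frac d2}\|u-u_h\|\big).$$
We claim that, for a sufficiently large $K\ge1$ independent of $h$, subtracting $\delta$ makes each optimal control admissible for the other problem.

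Indeed, (3.5) gives $\mathcal G_h(u-\delta)=y-\mathcal E_hu-\delta\le b$ for large $K$. So $P_h(u-\delta)$, which has the same discrete state, is admissible for (2.6).

Conversely, on $\Omega_h$ the nodal constraints imply $y_h\le I_hb\le b+Ch^2$. By (3.5),
$$\mathcal Gu_h-b=\mathcal E_hu_h+y_h-b\le Ch^{4-d-3\eta}\quad\text{on }\Omega_h.$$
By (1.1) and (2.7), the function $\mathcal Gu_h-b$ is bounded in $H^2(\Omega)$, which embeds into $C^{0,2-\frac d2-\eta}(\bar\Omega)$. Over a distance $Ch^2$ it therefore changes by at most $Ch^{4-d-2\eta}$, so the last inequality holds on all of $\bar\Omega$ with a larger $C$. Hence $\mathcal G(u_h-\delta)=\mathcal Gu_h-\delta\le b$ for large $K$, which proves the claim.

Fix such a $K$. Then $h^2\le\delta\le C$ by (2.7). We use that $J$ is Lipschitz on bounded sets, Lemma 3.3, and the minimality of $u_h$:
$$\begin{aligned}J(u_h-\delta)&\le J(u_h)+C\delta\le J_h(u_h)+C\delta\le J_h\big(P_h(u-\delta)\big)+C\delta\\&\le J(u-\delta)+C\delta\le J(u)+C\delta.\end{aligned}$$
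By (1.3), $\|u_h-\delta-u\|^2\le C\delta$. Since $\delta^2\le C\delta$, it follows that
$$\|u-u_h\|^2\le C\delta\le Ch^{4-d-3\eta}+Ch^{2-\frac d2}\|u-u_h\|.$$
Young's inequality yields
$$\|u-u_h\|\le Ch^{2-\frac d2-\frac32\eta}.$$

Finally, $y-y_h=\mathcal G(u-u_h)+\mathcal E_hu_h$. Hence (1.1), (2.3), (2.5) and (2.7) give
$$\|y-y_h\|_{H^1}+\|y-y_h\|_{L^\infty}\le C\|u-u_h\|+Ch^{2-\frac d2}.$$
For $d=3$ we have $\eta=0$. For $d=2$ we choose $\eta\le\frac23\epsilon$. ∎

**Remark 3.5.** Theorem 3.4 also contains the convergence statement [6, Theorem 2.3 of the preprint], so no separate compactness argument is needed.

**Remark 3.6.** A reader willing to quote the estimate of [14], as is done in [6], can omit the proof of Lemma 3.1. That estimate reads
$$\|\mathcal E_hv\|_{L^\infty}\le C(1+|\log h|)\inf_{\chi\in X_h}\|\mathcal Gv-\chi\|_{L^\infty}.$$
Combined with $H^3\hookrightarrow W^{2,q}$, where $q=6$ for $d=3$ and $q<\infty$ for $d=2$, it gives Lemma 3.1 up to a logarithmic factor. This suffices for the order $2-\frac d2-\epsilon$.

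## 4 Appendix

**Lemma 4.1.** *Let $\eta$ and $\sigma$ be as in §3. There is a constant $C$, independent of $h$ and $\xi$, such that $\|\sigma^{-1}w\|\le Ch^{-\eta}\|w\|_{H^1}$ for all $w\in H^1(\Omega)$.*

*Proof.* For $d=3$, extend $w$ to $\tilde w\in H^1(\mathbb R^3)$ with $\|\tilde w\|_{H^1(\mathbb R^3)}\le C\|w\|_{H^1}$, and apply Hardy's inequality
$$\int_{\mathbb R^3}\frac{\tilde w^2}{|x-\xi|^2}\le4\int_{\mathbb R^3}|\nabla\tilde w|^2.$$
For $d=2$, let $r:=\frac2{1-\eta}>2$. Scaling gives $\|\sigma^{-1}\|_{L^r(\mathbb R^2)}=Ch^{\frac2r-1}=Ch^{-\eta}$. Hölder's inequality and the embedding $H^1(\Omega)\hookrightarrow L^{2/\eta}(\Omega)$ then yield
$$\|\sigma^{-1}w\|\le\|\sigma^{-1}\|_{L^r}\|w\|_{L^{2/\eta}}\le Ch^{-\eta}\|w\|_{H^1}.\qquad∎$$

## References

[1] Brenner, S.C., Gedicke, J., Sung, L.-Y.: *$P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints*, IMA J. Numer. Anal. **40**, 1–28 (2020).

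[2] Brenner, S.C., Scott, L.R.: *The mathematical theory of finite element methods* (3rd ed.). Springer, 2008.

[3] Brenner, S.C., Sung, L.-Y.: *A new convergence analysis of finite element methods for elliptic distributed optimal control problems with pointwise state constraints*, SIAM J. Control Optim. **55**, 2289–2304 (2017).

[4] Casas, E.: *Boundary control of semilinear elliptic equations with pointwise state constraints*, SIAM J. Control Optim. **31**, 993–1006 (1993).

[5] Casas, E., Mateos, M., Vexler, B.: *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. **20**, 803–822 (2014).

[6] Deckelnick, K., Hinze, M.: *Convergence of a finite element approximation to a state constrained elliptic control problem*, Preprint MATH-NM-01-2006, TU Dresden (2006); SIAM J. Numer. Anal. **45**, 1937–1953 (2007).

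[7] Deckelnick, K., Hinze, M.: *Numerical analysis of a control and state constrained elliptic control problem with piecewise constant control approximations*, Hamburger Beiträge zur Angewandten Mathematik 2007-02 (2007).

[8] Falk, R.S.: *Approximation of a class of optimal control problems with order of convergence estimates*, J. Math. Anal. Appl. **44**, 28–47 (1973).

[9] Frehse, J., Rannacher, R.: *Eine $L^1$-Fehlerabschätzung für diskrete Grundlösungen in der Methode der finiten Elemente*, Bonner Math. Schriften **89**, 92–114 (1976).

[10] Lions, J.-L., Magenes, E.: *Non-homogeneous boundary value problems and applications*, Vol. I. Springer, 1972.

[11] Meyer, C.: *Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints*, Control Cybernet. **37**, 51–83 (2008).

[12] Natterer, F.: *Über die punktweise Konvergenz finiter Elemente*, Numer. Math. **25**, 67–77 (1975).

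[13] Nitsche, J.A.: *$L_\infty$-convergence of finite element approximations*, in: Mathematical aspects of finite element methods, Lecture Notes in Math. **606**, 261–274. Springer, 1977.

[14] Schatz, A.H.: *Pointwise error estimates and asymptotic error expansion inequalities for the finite element method on irregular grids. I: Global estimates*, Math. Comput. **67**, 877–899 (1998).

[15] Vierling, M.: *An optimal order error estimate for the variational discretization of optimal control problems in the presence of pointwise control and state constraints*, arXiv:1003.1884 (2010).
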